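# An Ergodic Theorem for Diffusion Sampling Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic diffusion samplers trace almost the same curve, up to rotation, whatever the seed or prompt. Solvers such as LEAP rely on this when they fit one set of extrapolation coefficients for all samples. Existing proofs cover Gaussian data, and Gaussian mixtures whose means are negligible next to the noise. We prove it for every stationary ergodic source with finite variance, without smoothness, mixing or concentration assumptions. As the resolution grows, the trajectory and its denoiser outputs converge, up to rotation, to one deterministic shape. The shape is shared by all models that approximate the source, with or without prompts. Conversely, a stationary source is ergodic exactly when consistency holds in every convolutional latent space. It follows that one reference trajectory determines linear leaps that are asymptotically optimal among rotation-equivariant predictors. We also give a finite-dimensional bound without stationarity, and a counterexample showing that dimension and low-order statistics cannot explain consistency.

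## 1 Introduction

Sampling trajectories of diffusion models nearly coincide after an orthogonal transformation [2, 3]. This *cross-trajectory consistency* has been observed for images, audio, text and point clouds [4]. Zheng et al. [1] use it in their solver LEAP, which predicts the next model output from previous ones with coefficients fitted in advance. They report that one or two reference trajectories suffice, and that the coefficients transfer between prompts and between models.

The available theory is much narrower. The asymptotic result of [1] concerns spherical Gaussian mixtures in $\mathbb R^d$ whose means have norm $o(\sqrt d)$. Such data are a vanishing perturbation of white noise, whereas the signal in an image has norm of order $\sqrt d$. The later analysis in [4] concerns Gaussian data, for which the flow is linear.

For general data, the denoiser couples all coordinates and has no dimension-free Lipschitz bound [5]. Concentration of the Gaussian seed therefore need not pass to the trajectory. Indeed, consistency can fail even when every $\sqrt d$ coordinates are exactly independent (Section 4).

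Our approach is to follow the trajectory from the sample towards the noise. In that direction the flow is a contraction, and the cost of changing the model is controlled by relative entropy. The existence of an entropy rate then forces the flow to be asymptotically local.

Our contributions are as follows:

- We prove that every stationary ergodic source with finite variance has a deterministic limit shape, common to seeds, prompts and approximating models.
- We characterize consistency among stationary sources, and give a sufficient condition in finite dimension without stationarity.
- We show that LEAP coefficients fitted on one trajectory asymptotically match coefficients chosen for each sample with hindsight.

## 2 Preliminary

For $v,w\in\mathbb R^d$ we write $|v|$ for the Euclidean norm, $\|v\|=|v|/\sqrt d$ and $\langle v,w\rangle_d=v\cdot w/d$.

***Diffusion and flow-based models.*** Let $X\sim\mu$ have finite second moment in $\mathbb R^d$, and let $Z$ be an independent standard Gaussian. The probability flow [6] has the marginals of $(1-t)X+tZ$, with data at $t=0$ and noise at $t=1$. Put
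$$\lambda=\frac{1-t}{t},\qquad u_\lambda=\frac{x_t}{t},\qquad m_\lambda(u)=\mathbb E[X\mid \lambda X+Z=u],$$
and let $p_\lambda$ be the density of $\lambda X+Z$. In these variables the flow is
$$\frac{\mathrm du_\lambda}{\mathrm d\lambda}=m_\lambda(u_\lambda).\tag{1}$$
A *sampling trajectory* is a solution started from the exact marginal at some level, as in [1]. It extends continuously to $t\in[0,1]$ (Lemma A.1).

We write $\hat x_t=m_\lambda(u_\lambda)$ for the data prediction. Scores, noise predictions and velocities are fixed linear combinations of $x_t$ and $\hat x_t$. Variance-preserving and variance-exploding states are deterministic multiples of $x_t$, so our results apply to them on any finite time horizon.

***Stationary sources.*** A *source* is a real random field $X=(X_i)_{i\in\mathbb Z^D}$ with translation-invariant law and $\sigma^2=\mathbb EX_0^2<\infty$. It is *ergodic* if every translation-invariant event has probability zero or one. At resolution $n$, the data distribution $\mu_n$ is the law of $X$ on $V_n=\{0,\dots,n-1\}^D$, and $d=n^D$.

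***Trajectory consistency.*** A sequence of distributions is *consistent* if two independent sampling trajectories satisfy
$$\inf_{H\in O(d)}\ \sup_{0\le t\le1}\|x_t-Hx'_t\|\longrightarrow0\quad\text{in probability}.$$
A source is consistent if $(\mu_n)$ is.

## 3 Methodology

### 3.1 The Limit Shape of Sampling Trajectories

An *admissible model* for a source consists, for each $n$, of a prompt $\pi$ and a sample $\tilde X\in\mathbb R^d$, jointly distributed, such that
$$I(\pi;\tilde X)=o(d),\qquad W_2(\operatorname{law}\tilde X,\mu_n)=o(\sqrt d).$$
Here $I$ is mutual information and $W_2$ is the Wasserstein distance. The first condition holds whenever there are $e^{o(d)}$ possible prompts. The model's trajectory is obtained by drawing $\pi$ and running (1) for the conditional law of $\tilde X$. The *exact model* has $\tilde X\sim\mu_n$ and no prompt.

**Theorem 3.1 (Ergodic theorem for trajectories).** *Let $X$ be an ergodic source. There are an infinite-dimensional Hilbert space $\mathcal H$, a continuous curve $(\Gamma_t)_{0\le t\le1}$ and vectors $(\Theta_t)_{0<t<1}$ in $\mathcal H$, and a countable set $\mathcal E\subset(0,1)$, depending only on the law of $X$, with the following property. For every admissible model and every finite $\mathcal T\subset(0,1)\setminus\mathcal E$,*
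$$\mathbb E\inf_H\Big[\sup_{0\le t\le1}|Hx_t-\Gamma_t|+\max_{t\in\mathcal T}|H\hat x_t-\Theta_t|\Big]\xrightarrow[n\to\infty]{}0,$$
*where $H$ ranges over linear isometries from $(\mathbb R^d,\|\cdot\|)$ into $\mathcal H$. For the exact model, $\mathcal T$ need not avoid $\mathcal E$.*

**Corollary 3.2 (Consistency across seeds, prompts and models).** *Trajectories $x,x'$ of any two admissible models for the same ergodic source satisfy*
$$\mathbb E\inf_{H\in O(d)}\Big[\sup_{0\le t\le1}\|x_t-Hx'_t\|+\max_{t\in\mathcal T}\|\hat x_t-H\hat x'_t\|\Big]\longrightarrow0 .$$

*Proof sketch.* Replace $\mu_n$ by the product of its marginals on cubes of side $k$. After noise is added, the relative entropy per site between the two laws tends to a number $\varepsilon_k$, and $\varepsilon_k\to0$. By contraction, the two flows through a common noisy sample stay within $O(\sqrt{\varepsilon_k})$ of each other. The product flow acts on each cube separately. Averaging over tilings and letting $k\to\infty$ expresses the trajectory as a translation-equivariant function of the noisy sample. Its inner products become spatial averages, and the ergodic theorem applies. Complete proofs are in Appendix A. ∎

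**Remark.** The set $\mathcal E$ consists of the noise levels at which the source's minimum mean-square error jumps. The mixtures of [1], with fixed component variance and means of norm $o(\sqrt d)$, are admissible models for white noise. For a bounded number of trajectories we thus recover their asymptotic result, without their condition on the span of the means.

The shape can be recovered from one data sample, with no knowledge of the source. For a fixed level $b>0$, let $\Phi^\mu_\lambda(y)$ denote the solution of (1) for $\mu$ with $u_b=y$.

**Corollary 3.3 (A universal model).** *There is one sequence of finitely supported laws $\nu_n^*$ such that, for every source on $\mathbb Z^D$ and all $0<a<b$, the noisy field $Y=bX+Z$ satisfies*
$$\mathbb E\max_{a\le\lambda\le b}\big\|\Phi^{\nu_n^*}_\lambda(Y_{V_n})-\Phi^{\mu_n}_\lambda(Y_{V_n})\big\|^2\longrightarrow0 .$$

### 3.2 When Consistency Holds

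Let $(T^ix)_j=x_{i+j}$. A *convolutional encoding* of $X$ is a field $(f(T^iX))_i$, where $f$ is bounded, continuous and depends on finitely many sites.

**Theorem 3.4 (Characterization).** *Let $X$ be any source.*

*(a) $X$ is consistent if and only if almost all of its ergodic components have the same kernel $\langle\Gamma_t,\Gamma_{t'}\rangle$.*

*(b) $X$ is ergodic if and only if every convolutional encoding of $X$ is consistent.*

In finite dimension, stationarity can be replaced by two measures of dependence. Let $\mu$ be a law on $[-1,1]^d$, and partition the coordinates into patches $S_l$ with weights $w_l=|S_l|/d$. Define
$$\tau=\frac1d\,\mathrm{KL}\Big(\mu\,\Big\|\,\bigotimes_l\mu_{S_l}\Big),\qquad \iota=\sum_{l,l'}w_lw_{l'}\beta_{ll'}.$$
Here $\beta_{ll}=1$, and for $l\ne l'$, $\beta_{ll'}$ is the total variation distance between $\mu_{S_l\cup S_{l'}}$ and $\mu_{S_l}\otimes\mu_{S_{l'}}$.

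**Theorem 3.5 (Consistency without stationarity).** *For an absolute constant $C$ and every integer $3\le N\le d$, two independent trajectories satisfy*
$$\mathbb E\inf_{H\in O(d)}\sup_{0\le t\le1}\|x_t-Hx_t'\|\le C\big(\sqrt{\tau\log N}+N\iota^{1/8}+N^{-1/2}\big).$$

Thus $\tau\to0$ and $\iota\to0$ imply consistency. For arbitrary data there is also an obstruction: the shape of a trajectory determines the likelihood of its sample.

**Proposition 3.6 (Shape determines likelihood).** *If $\mathbb E\|X\|^2\le1$ and $0<a<\min(1,b)$, then*
$$\mathbb E\left|-\frac{\log p_b(u_b)}d-\frac{\log 2\pi e}2-\int_a^b\big(1-\|u_\lambda-\lambda m_\lambda(u_\lambda)\|^2\big)\frac{\mathrm d\lambda}\lambda\right|\le8a+\frac{1+\sqrt2\log(b/a)}{\sqrt d}.$$

**Remark.** States and predictions can therefore have a common shape only if the log-likelihood per dimension concentrates. In this sense Theorem 3.1 strengthens the Shannon–McMillan theorem for noisy sources.

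### 3.3 Optimal Linear Leaps from One Trajectory

Fix a time grid in $(0,1)\setminus\mathcal E$ and one step of it. Let the columns of $B\in\mathbb R^{d\times r}$ be fixed linear combinations of earlier states and model outputs, such as LEAP's difference basis. Let $s$ be the next model output. The regression objective of [1], per coordinate and for one trajectory, is
$$J(c)=\|s-Bc\|^2+\kappa_n|c|^2,\qquad 0\le\kappa_n\to\kappa .$$
A predictor $\Psi$ is *rotation-equivariant* if $\Psi(HB)=H\Psi(B)$ for all $H\in O(d)$. It may be nonlinear and adapt to the sample.

**Theorem 3.7 (One trajectory suffices).** *Let the source be ergodic. Assume that $\kappa>0$ or that the limiting Gram matrix of $B$ is nonsingular. Let $\hat c$ minimize $J$ on one trajectory of an admissible model. Let $J',s',B'$ come from a trajectory of any admissible model. Then, in probability,*
$$\hat c\to c^\star,\qquad J'(\hat c)-\min_cJ'(c)\to0,$$
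*where $c^\star$ is deterministic and does not depend on the model. If $\kappa=0$, then*
$$\|s'-B'\hat c\|^2\le\|s'-\Psi(B')\|^2+o_{\mathbb P}(1)$$
*uniformly over rotation-equivariant $\Psi$.*

The limit shape also governs finite-step solvers, provided their samples are accurate. Fix $0<a<b$ and levels $a=\lambda_0<\dots<\lambda_N=b$. We say that iterates $v_0,\dots,v_N$ have *defect* at most $\eta$ if all steps are at most $\eta$ and, almost surely,
$$\Big\|v_N-v_j-\sum_{l=j}^{N-1}(\lambda_{l+1}-\lambda_l)\,m_{\lambda_l}(v_l)\Big\|\le\eta\quad\text{for all }j.$$
For DDIM [7], the left side vanishes. For a multistep rule in data-prediction form [8] with fixed memory, summation by parts gives $\eta=O(1/N)$ on bounded data, provided the weights sum to the step and each weight sequence has size and total variation $O(1/N)$. Network error along the path adds to $\eta$.

**Corollary 3.8 (Finite-step trajectories).** *Let the source be ergodic with values in $[-1,1]$. Suppose the iterates have defect at most $\eta\le1$, and that $\omega=W_2(\operatorname{law}v_N,p_b)/\sqrt d\le1$. With $t_j=1/(1+\lambda_j)$,*
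$$\mathbb E\inf_H\max_j|H(t_jv_j)-\Gamma_{t_j}|\le C_{a,b}\sqrt\eta+\omega+o(1),$$
*where the last term does not depend on the solver.*

## 4 Examples

***Independent bits.*** Let the $X_i$ be independent uniform signs. The flow acts on each coordinate and preserves its sign, so $x_0=\operatorname{sign}(x_1)$ and $\langle\Gamma_0,\Gamma_1\rangle=\sqrt{2/\pi}$. The Gaussian flow with the same covariance gives $1$. The limit shape is therefore not determined by second-order statistics.

***Markov fields.*** Theorem 3.1 covers ergodic hidden Markov chains and the plus phase of the Ising model at every temperature, including the critical one.

Theorem 3.5 covers inhomogeneous fields. Consider a nearest-neighbour Markov field with $q$ symbols on a box tiled by cubes of side $k$. The information between a cube and its exterior is at most the entropy of its boundary, so the chain rule gives $\tau\le2D(\log q)/k$. Consistency then needs only that most pairs of cubes be nearly independent.

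***Zero-entropy sources.*** For an ergodic finite-alphabet source of entropy rate zero, the prompt $\pi=X_{V_n}$ is admissible. The conditional trajectory is $(1-t)X+tZ$, so $\Gamma$ is a straight segment.

***A counterexample.*** Let $k=o(d/\log d)$. Evaluating a random polynomial of degree less than $k$ over a binary field gives a law on $\{\pm1\}^d$ with at most $(2d)^k$ atoms, under which any $k$ coordinates are independent and uniform [9]. Let $\mu$ be its equal mixture with the uniform law. Any $k$ coordinates are still independent and uniform, but $\mu$ is not consistent.

To see this, let the prompt record the mixture component, and also the sample when it comes from the small set. Its entropy is $o(d)$. By Lemma A.2, the conditional and unconditional trajectories through the same point at $t=1/N$ are $o(1)$-close on $[1/N,1-1/N]$. By Lemma A.1(iii), the remaining segments contribute $O(N^{-1/2})$. The conditional trajectories are those of independent bits or straight segments. Hence $\|x_0-x_1\|^2$ converges in law to a variable taking the values $2-2\sqrt{2/\pi}$ and $2$ with equal probability.

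So no condition on covariance or low-order marginals that admits independent bits can imply consistency. In particular, $\tau$ cannot be dropped from Theorem 3.5.

## 5 Related Works

***Trajectory geometry and learned solvers.*** Low-dimensionality and consistency were observed in [2, 3, 10]. The closest theorems are the mixture bound of [1] and the Gaussian Gram-kernel calculation of [4]. Both give rates within their models, while Theorem 3.1 covers all ergodic sources without a rate. Predictors that leave the linear span of the history [11] are outside the comparison class of Theorem 3.7. Kamb and Ganguli [12] study locality imposed by a convolutional architecture. Here locality is derived for the unrestricted Bayes flow.

***Stability and information.*** Equation (1) is the heat-flow transport of Kim and Milman [13]. Its stability in the sampling direction is studied under regularity assumptions in [14, 15]. The monotonicity that stabilizes the inverse direction is well known; see, for example, [16]. Lemma A.2 combines it with Verdú's identity [17], in the manner of Otto and Villani [18].

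We also use the I-MMSE relation [19] and the entropy continuity argument of Polyanskiy and Wu [20]. The mixture in Corollary 3.3 follows universal coding [21]. Proposition 3.6 is a single-trajectory analogue of the likelihood formula in [22], and Corollary 3.8 uses a Crandall–Liggett type estimate [23].

## 6 Conclusion

Cross-trajectory consistency holds for every ergodic source with finite variance. This accounts, in an idealized setting, for the data efficiency and transferability of LEAP's coefficients. Two limitations remain. Theorem 3.7 concerns prediction along exact trajectories and does not bound the final error of the accelerated sampler. Guidance and inexact networks enter only through the defect in Corollary 3.8, which also assumes accurate outputs.

## A Proofs for Section 3

### A.1 Notations

Fix $b>0$, and let $h(\cdot)$ denote differential entropy. For a source $X$, let $Z$ be an independent field of i.i.d. standard Gaussians, and put $Y=bX+Z$. For $F\in L^2(\operatorname{law}Y)$, write
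$$[F]=(F(T^iY))_{i\in V_n},\qquad\text{so that}\qquad\mathbb E\|[F]\|^2=\mathbb EF(Y)^2.\tag{2}$$

We couple an admissible model with $X$ so that $\mathbb E\|\tilde X-X_{V_n}\|^2\to0$ and $Z$ is independent of $(X,\tilde X,\pi)$. Put $\tilde Y=b\tilde X+Z_{V_n}$. Let $\tilde m$ be the denoiser of the law of $\tilde X$ given $\pi$, and let $\tilde u_\lambda$ be its flow through $\tilde u_b=\tilde Y$. This realizes the model's trajectory.

### A.2 Structural lemmas

**Lemma A.1 (The flow).** *Let $\mu$ be any law on $\mathbb R^d$ with $S^2=\mathbb E|X|^2<\infty$.*

*(i) We have $\nabla\log p_\lambda(u)=\lambda m_\lambda(u)-u$ and $\nabla m_\lambda=\lambda\operatorname{Cov}(X\mid u)\succeq0$. Moreover,*
$$|u-\lambda m_\lambda(u)|^2+\lambda\operatorname{div}m_\lambda(u)=\mathbb E\big[|Z|^2\,\big|\,\lambda X+Z=u\big]\le(|u|+\lambda S)^2.\tag{3}$$

*(ii) Solutions of (1) exist on $(0,\infty)$ and satisfy*
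$$\frac{\mathrm d}{\mathrm d\lambda}\log p_\lambda(u_\lambda)=-\operatorname{div}m_\lambda(u_\lambda).\tag{4}$$
*The map $\Phi^\mu_\lambda$ pushes $p_b$ to $p_\lambda$, and it is 1-Lipschitz for $\lambda\le b$.*

*(iii) The sampling trajectory extends to an absolutely continuous path on $[0,1]$, with $x_0\sim\mu$, $x_1\sim\mathcal N(0,I)$ and $\mathbb E\int_0^1|\dot x_t|^2\,\mathrm dt\le S^2+d$.*

*(iv) $h(p_{\lambda'})-h(p_\lambda)=\int_\lambda^{\lambda'}r\,\mathbb E|X-m_r(rX+Z)|^2\,\mathrm dr$.*

*Proof.* Differentiating $p_\lambda(u)=\mathbb E\varphi(u-\lambda X)$, where $\varphi$ is the Gaussian density, gives the identities in (i) and $\partial_\lambda p_\lambda=-\operatorname{div}(p_\lambda m_\lambda)$. For $R=|u-\lambda X|^2$, the conditional expectation in (3) is $\mathbb E[Re^{-R/2}]/\mathbb Ee^{-R/2}$. This is at most $\mathbb ER$, since $R$ and $e^{-R/2}$ are negatively correlated.

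By (3), the smooth field $m_\lambda$ grows at most linearly, locally uniformly in $\lambda>0$. Hence solutions are global. The continuity equation gives (4), and Liouville's formula gives the pushforward. Since $m_\lambda$ is monotone, the distance between two solutions is nondecreasing in $\lambda$.

For (iii), $\dot x_t$ is the conditional mean of $Z-X$ given $\lambda X+Z=u_\lambda$, so $\mathbb E|\dot x_t|^2\le S^2+d$. The endpoint laws are the limits of the marginals. Taking expectations in (4) gives (iv). ∎

**Lemma A.2 (Changing the model).** *Let $\mu,\nu$ have finite second moments and noised densities $p_\lambda,q_\lambda$. For $y\sim p_b$ and $0<a\le b$,*
$$\mathbb E\max_{a\le\lambda\le b}|\Phi^\mu_\lambda(y)-\Phi^\nu_\lambda(y)|^2\le\log(b/a)\,\mathrm{KL}(p_b\|q_b).$$

*Proof.* Let $u=\Phi^\mu(y)$, $w=\Phi^\nu(y)$ and $\delta_\lambda=m^\mu_\lambda-m^\nu_\lambda$. Monotonicity of $m^\nu_\lambda$ gives
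$$\tfrac12\tfrac{\mathrm d}{\mathrm d\lambda}|u_\lambda-w_\lambda|^2\ge-|u_\lambda-w_\lambda|\,|\delta_\lambda(u_\lambda)|.$$
As $u_b=w_b$, integration and Cauchy–Schwarz yield
$$\max_{a\le\lambda\le b}|u_\lambda-w_\lambda|^2\le\Big(\int_a^b|\delta_\lambda(u_\lambda)|\,\mathrm d\lambda\Big)^2\le\log(b/a)\int_a^b\lambda|\delta_\lambda(u_\lambda)|^2\,\mathrm d\lambda.$$

The two continuity equations give
$$\frac{\mathrm d}{\mathrm d\lambda}\log\frac{p_\lambda}{q_\lambda}(u_\lambda)=-\big(\operatorname{div}\delta_\lambda+\delta_\lambda\cdot\nabla\log q_\lambda\big)(u_\lambda).$$
All terms grow at most quadratically by (3), so we may integrate by parts against $p_\lambda$. The expectation of the right side is $\mathbb E[\delta_\lambda\cdot\nabla\log(p_\lambda/q_\lambda)]=\lambda\mathbb E|\delta_\lambda|^2$. Therefore
$$\int_a^b\lambda\,\mathbb E|\delta_\lambda(u_\lambda)|^2\,\mathrm d\lambda=\mathrm{KL}(p_b\|q_b)-\mathrm{KL}(p_a\|q_a)\le\mathrm{KL}(p_b\|q_b).\qquad∎$$

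**Lemma A.3 (Alignment).** *Let $(v_j)_{j\le N}$ and $(v'_j)_{j\le N}$ lie in a Euclidean space of dimension at least $N$, with Gram matrices $K,K'$. Then some orthogonal $H$ satisfies $\sum_j|v_j-Hv'_j|^2\le\sum_{i,j}|K_{ij}-K'_{ij}|$.*

*Proof.* The two families are congruent to the columns of $K^{1/2}$ and $K'^{1/2}$. The Powers–Størmer inequality [24] states that $\|K^{1/2}-K'^{1/2}\|_F^2$ is at most the trace norm of $K-K'$. That norm is at most the sum of the absolute entries. ∎

### A.3 The infinite-volume flow

Ergodicity is not used in this subsection.

**Proposition A.4 (States).** *For each $0<\lambda\le b$ there is $F_\lambda\in L^2(\operatorname{law}Y)$ such that $\mathbb E\|\tilde u_\lambda-[F_\lambda]\|^2\to0$ for every admissible model.*

*Proof. Step 1: product approximation.* Fix $k$ and an offset $j\in V_k$. The *tiles* are the cubes $V_k+j+kz$, $z\in\mathbb Z^D$, contained in $V_n$. They cover all but $O(kn^{D-1})$ sites. Let $\nu^{k,j}$ be the product of $\mu_k$ over the tiles and of point masses at zero elsewhere. Write $q_b^{k,j}$ for its noised density, and $h_n=h(Y_{V_n})$. By stationarity,
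$$\mathrm{KL}(p_b\|q_b^{k,j})=\#\{\text{tiles}\}\,h_k+O(kn^{D-1})-h_n.\tag{5}$$
The numbers $h_n/n^D$ lie between $\frac12\log2\pi e$ and $\frac12\log(2\pi e(1+b^2\sigma^2))$. Since (5) is nonnegative, $\limsup_nh_n/n^D\le h_k/k^D$ for every $k$. Thus $h_n/n^D$ converges to its infimum $\bar h$, and
$$\lim_n\frac1d\mathrm{KL}(p_b\|q_b^{k,j})=\varepsilon_k:=\frac{h_k}{k^D}-\bar h,\qquad\varepsilon_k\to0.\tag{6}$$

*Step 2: the exact model.* The flow of $\nu^{k,j}$ acts as $\Phi^{\mu_k}$ on each tile and as the identity elsewhere. Average $\Phi_\lambda^{\nu^{k,j}}(Y_{V_n})$ over $j$. At a site $i$ at distance at least $k$ from the complement of $V_n$, the result is $F^k_\lambda(T^iY)$, where
$$F^k_\lambda(y)=k^{-D}\sum_{l\in V_k}\big(\Phi^{\mu_k}_\lambda(y_{V_k-l})\big)_l .$$
The other sites form a vanishing fraction, and every coordinate involved has second moment at most $1+b^2\sigma^2$. Lemma A.2, (6) and convexity give
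$$\limsup_n\mathbb E\big\|\Phi^{\mu_n}_\lambda(Y_{V_n})-[F^k_\lambda]\big\|^2\le\varepsilon_k\log(b/\lambda).$$
By (2) and the triangle inequality, $(F^k_\lambda)_k$ is Cauchy in $L^2$. Its limit $F_\lambda$ satisfies the claim for the exact model.

*Step 3: admissible models.* Let $\tilde p_b^{\,\pi}$ and $\tilde p_b$ be the conditional and marginal densities of $\tilde Y$. By data processing and convexity of relative entropy,
$$\mathbb E\,\mathrm{KL}(\tilde p_b^{\,\pi}\|p_b)=I(\pi;\tilde Y)+\mathrm{KL}(\tilde p_b\|p_b)\le I(\pi;\tilde X)+\tfrac{b^2}2\mathbb E|\tilde X-X_{V_n}|^2=o(d).$$
Lemma A.2, applied given $\pi$, shows that $\mathbb E\|\tilde u_\lambda-\Phi_\lambda^{\mu_n}(\tilde Y)\|^2\to0$. Since $\Phi^{\mu_n}_\lambda$ is 1-Lipschitz, we may replace $\tilde Y$ by $Y_{V_n}$ and use Step 2. ∎

Closeness of states does not by itself give closeness of predictions, because the denoiser need not be uniformly Lipschitz. We use local estimators instead. Let $Q_k=\{-k,\dots,k\}^D$, $U=\lambda X+Z$, and
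$$M^k(y)=\mathbb E[X_0\mid U_{Q_k}=y],\qquad e_k(\lambda)=\mathbb E\big(X_0-M^k(U_{Q_k})\big)^2 .$$
As $k\to\infty$, $e_k$ decreases to a limit $e_\infty$. This limit is nonincreasing in $\lambda$, so it has countably many discontinuities. Let $\mathcal E$ be the corresponding set of times.

**Proposition A.5 (Predictions).** *For each $0<\lambda\le b$ there is $G_\lambda\in L^2(\operatorname{law}Y)$ such that $\mathbb E\|\tilde m_\lambda(\tilde u_\lambda)-[G_\lambda]\|^2\to0$ for the exact model. The same holds for every admissible model if $e_\infty$ is continuous at $\lambda$.*

*Proof. Step 1: a lower bound on the denoising error.* Put $\tilde U=\lambda\tilde X+Z_{V_n}$ and $\tilde e_n(\lambda)=\mathbb E\|\tilde X-\tilde m_\lambda(\tilde U)\|^2$. We claim that
$$\liminf_n\tilde e_n(\lambda)\ge e_\infty(\lambda).\tag{7}$$
For the exact model, $\tilde e_n\ge e_\infty$ at all levels, since $V_n\subset i+Q_k$ for large $k$.

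For an admissible model, nonnegativity of relative entropy and the gradient bound in (3) give
$$h(\tilde U)-h(U_{V_n})\le\mathbb E\big[\log p_\lambda(U_{V_n})-\log p_\lambda(\tilde U)\big]\le\mathbb E\big[|\tilde U-U_{V_n}|\,(|\tilde U|+|U_{V_n}|+\lambda\sigma\sqrt d)\big]=o(d).$$
The same argument applies with the roles exchanged. Also $0\le h(\tilde U)-h(\tilde U\mid\pi)\le I(\pi;\tilde X)$. Hence $h(\tilde U\mid\pi)=h(U_{V_n})+o(d)$ at every fixed level.

For $\lambda'>\lambda$, apply Lemma A.1(iv) to both models. Monotonicity of the denoising errors gives
$$\tilde e_n(\lambda)\int_\lambda^{\lambda'}r\,\mathrm dr\ge\int_\lambda^{\lambda'}r\,\tilde e_n(r)\,\mathrm dr\ge e_\infty(\lambda')\int_\lambda^{\lambda'}r\,\mathrm dr-o(1).$$
Letting $n\to\infty$ and then $\lambda'\downarrow\lambda$ proves (7).

*Step 2: continuity of local estimators.* Define $\mathcal M^k(v)_i=M^k(v_{i+Q_k})$ if $i+Q_k\subset V_n$, and zero otherwise. For any square-integrable stationary field $\Xi$ and random vectors $v^n$,
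$$\mathbb E\|v^n-\Xi_{V_n}\|^2\to0\quad\Longrightarrow\quad\mathbb E\|\mathcal M^k(v^n)-\mathcal M^k(\Xi_{V_n})\|^2\to0.\tag{8}$$
Indeed, $M^k$ is continuous and has linear growth by (3). So for every $\eta>0$ and $R\ge1$ there is $A$ with
$$|M^k(y)-M^k(y')|^2\le\eta+A|y-y'|^2+C|y'|^2\mathbf 1_{\{|y'|>R\}},$$
where $C$ does not depend on $\eta$ or $R$. Average over sites, let $n\to\infty$, and then let $\eta\to0$ and $R\to\infty$.

*Step 3: conclusion.* By (8) with $\Xi=U$, we have $\mathbb E\|\tilde X-\mathcal M^k(\tilde U)\|^2\to e_k(\lambda)$. Orthogonality of conditional expectation and (7) give
$$\limsup_n\mathbb E\|\tilde m_\lambda(\tilde U)-\mathcal M^k(\tilde U)\|^2\le e_k(\lambda)-e_\infty(\lambda).$$
The pairs $(\pi,\tilde U)$ and $(\pi,\tilde u_\lambda)$ have the same law, so this also holds with $\tilde u_\lambda$ in place of $\tilde U$.

Now use (8) with $\Xi_i=F_\lambda(T^iY)$, as Proposition A.4 permits. For $G^k_\lambda(Y)=M^k(\Xi_{Q_k})$, we obtain
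$$\limsup_n\mathbb E\|\tilde m_\lambda(\tilde u_\lambda)-[G^k_\lambda]\|^2\le e_k(\lambda)-e_\infty(\lambda).$$
By (2), the exact model shows that $(G^k_\lambda)_k$ is Cauchy. Its limit is the required $G_\lambda$. ∎

### A.4 Proofs of the limit theorems

*Proof of Theorem 3.1 and Corollary 3.2.* The product of an ergodic system and a mixing one is ergodic, so $Y$ is ergodic. For $F,F'\in L^2$, the mean ergodic theorem gives
$$\langle[F],[F']\rangle_d=\frac1d\sum_{i\in V_n}(FF')(T^iY)\longrightarrow\mathbb E[F(Y)F'(Y)]\quad\text{in }L^1 .$$
Given finitely many times in $(0,1)$, choose $b$ above their levels. By Propositions A.4 and A.5, all inner products among the corresponding $x_t$ and $\hat x_t$ converge in $L^1$ to constants for the exact model. Admissible models have the same limits, provided the prediction times avoid $\mathcal E$. The constants do not depend on $b$, since the law of the trajectory does not.

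These limits form a positive semidefinite kernel, so they are the inner products of vectors $\Gamma_t,\Theta_t$ in a Hilbert space. We enlarge it if necessary to make it infinite-dimensional. Lemma A.1(iii) gives $|\Gamma_t-\Gamma_{t'}|^2\le(1+\sigma^2)|t-t'|$, so $\Gamma$ extends continuously to $[0,1]$.

Fix $N\ge3$. Apply Lemma A.3 to the states at times $j/N$, $1\le j<N$, together with the predictions at times in $\mathcal T$. The expected alignment error on this finite set tends to zero. This holds both against the limit vectors, placed in a $d$-dimensional subspace of $\mathcal H$, and against a second trajectory.

Every $t\in[0,1]$ is within $1/N$ of some such $j/N$, and then
$$\|x_t-x_{j/N}\|\le N^{-1/2}\Big(\int_0^1\|\dot x_r\|^2\,\mathrm dr\Big)^{1/2}.\tag{9}$$
The last factor has bounded expectation. Let $n\to\infty$ and then $N\to\infty$. ∎

*Proof of Corollary 3.3.* Enumerate all pairs $(k,\rho)$, where $\rho$ is a finitely supported law on $\mathbb Q^{V_k}$ with rational weights. For each pair, form the product of $\rho$ over the tiles of offset zero, with zeros elsewhere. Let $\nu_n^*$ be the uniform mixture of the first $n$ products.

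For a fixed pair and large $n$, the noised density $q_b^*$ is at least $1/n$ times that of the corresponding product. The computation in (5), together with the convexity bound in Step 3 of Proposition A.4, gives
$$\limsup_n\frac1d\mathrm{KL}(p_b\|q^*_b)\le\varepsilon_k+\frac{b^2W_2^2(\mu_k,\rho)}{2k^D}.$$
Choosing $k$ and then $\rho$ makes this arbitrarily small. Apply Lemma A.2. ∎

### A.5 Proofs of the consistency criteria

*Proof of Theorem 3.4.* (a) Let $\theta$ be the ergodic component of $X$. Almost every component has finite variance, and so has a continuous kernel $K^\theta$. Apply Corollary 3.3 once to $X$ and once conditionally on $\theta$. The trajectories of $\mu_n$ and of its component through $Y_{V_n}$ are both close to that of $\nu_n^*$. Hence
$$\langle x_t,x_{t'}\rangle_d\to K^\theta(t,t')\quad\text{in probability}$$
whenever $b$ exceeds the levels of $t$ and $t'$.

If $K^\theta$ is almost surely constant, Lemma A.3 and (9) give consistency. Otherwise, by continuity, some entry at rational times in $(0,1)$ is nonconstant. Two independent trajectories then differ in that inner product by a fixed amount with probability bounded below. Their norms are tight, so consistency fails.

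(b) Encodings of an ergodic source are ergodic, so Corollary 3.2 applies to them.

Suppose $X$ is not ergodic, and let $\mathcal I$ be its invariant $\sigma$-field. Bounded continuous local functions are dense in $L^1$, so one of them, $g$, has nonconstant $\mathbb E[g\mid\mathcal I]$. After adding a constant, assume $g\ge0$.

For the encoding $f=A\sqrt g$, the norm $\|x_0\|$ converges in law to $A\,\mathbb E[g\mid\mathcal I]^{1/2}$, while $\|x_1\|\to1$. For large $A$, two independent copies of the first limit differ by more than $3$ with positive probability. The chord lengths $\|x_0-x_1\|$ then differ by more than $1/2$ with probability bounded below. Consistency fails, even if translations are allowed. ∎

*Proof of Theorem 3.5.* Let $\nu=\bigotimes_l\mu_{S_l}$, $b=N-1$ and $a=1/b$. For $1\le j<N$, put $t_j=j/N$ and $\bar x_j=t_j\Phi^\nu_{(N-j)/j}(u_b)$. Lemma A.2 and data processing give
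$$\mathbb E\max_j\|x_{t_j}-\bar x_j\|^2\le2\tau\log N.$$

The product flow acts on each patch separately. Thus $\langle\bar x_j,\bar x_{j'}\rangle_d=\sum_lw_lf_l$, where $f_l$ is the average of the coordinate products over $S_l$ and depends only on $(u_b)_{S_l}$. Each coordinate of $\bar x_j$ has the law of $(1-t_j)X_i+t_jZ_i$, so $\mathbb Ef_l^4\le C$.

Adding independent noise does not increase total variation. Applying Cauchy–Schwarz against the difference of the joint and product laws gives $|\operatorname{Cov}(f_l,f_{l'})|\le C\sqrt{\beta_{ll'}}$. By concavity, each Gram entry has variance at most $C\sqrt\iota$.

Corresponding entries for two independent trajectories therefore differ by at most $C\iota^{1/4}$ in mean. Lemma A.3 aligns the two families $(\bar x_j)$ with expected error at most $CN\iota^{1/8}$. Equation (9) adds $CN^{-1/2}$. ∎

*Proof of Proposition 3.6.* We have $\mathbb E\big|\|Z\|^2-1\big|\le\sqrt{2/d}$. By (3) and (4), the integral in the statement differs from $d^{-1}\log\big(p_a(u_a)/p_b(u_b)\big)$ by at most $\sqrt{2/d}\,\log(b/a)$ in $L^1$.

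Jensen's inequality gives
$$-d^{-1}\log p_a(u)\le\psi(u):=\tfrac12\log2\pi+\tfrac12(\|u\|+a)^2 .$$
For $u=aX+Z$, we have $\mathbb E\big|(\|u\|+a)^2-\|Z\|^2\big|\le8a$. So $\psi(u_a)$ is within $4a+d^{-1/2}$ of $\frac12\log2\pi e$ in $L^1$. The nonnegative gap in Jensen's inequality has mean at most $4a$, because $h(p_a)\ge h(Z)$. Summing the three errors proves the claim. ∎

### A.6 Proofs of the solver guarantees

*Proof of Theorem 3.7.* The coefficients of the quadratic polynomials $J$ and $J'$ are, apart from the ridge term, fixed linear combinations of Gram entries. By Section A.4, they converge in probability to the coefficients of one deterministic quadratic. Its Hessian is positive definite by assumption. Minimizers and minima are continuous near such a quadratic, which proves the first two claims.

Let $H$ act as the identity on the column span of $B'$ and as minus the identity on its orthogonal complement. Equivariance gives $\Psi(B')=H\Psi(B')$, so $\Psi(B')$ lies in that span. Therefore $\|s'-\Psi(B')\|^2\ge\min_c\|s'-B'c\|^2$. When $\kappa=0$, this minimum has the same limit as $\|s'-B'\hat c\|^2$. ∎

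*Proof of Corollary 3.8.* Let $u_\lambda=\Phi^{\mu_n}_\lambda(v_N)$ and $g_l=m_{\lambda_l}(v_l)$. Let $w$ be the piecewise linear path with $w_b=v_N$ and slope $g_l$ on $(\lambda_l,\lambda_{l+1})$. All denoiser values satisfy $\|m\|\le1$. On that interval we thus have $\|w_\lambda-v_l\|\le2\eta$ and $\|u_\lambda\|\le\|v_N\|+b$.

The function $(z,\gamma)\mapsto\log\mathbb E\exp(z\cdot X_{V_n}-\gamma|X_{V_n}|^2/2)$ is convex. At $(\lambda u,\lambda^2)$, its gradient has first component $m_\lambda(u)$ and second component in $[-d/2,0]$. Monotonicity of this gradient gives
$$\langle g_l-m_\lambda(u_\lambda),\ \lambda_lv_l-\lambda u_\lambda\rangle_d\ge-b\eta .$$
Writing $\lambda_lv_l-\lambda u_\lambda=\lambda_l(v_l-u_\lambda)+(\lambda_l-\lambda)u_\lambda$, we obtain
$$\tfrac12\tfrac{\mathrm d}{\mathrm d\lambda}\|w_\lambda-u_\lambda\|^2=\langle g_l-m_\lambda(u_\lambda),w_\lambda-u_\lambda\rangle_d\ge-4\eta-\frac{\eta\,(b+2\|u_\lambda\|)}a .$$
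Since $w_b=u_b$, it follows that $\max_j\|v_j-u_{\lambda_j}\|^2\le C_{a,b}\,\eta\,(1+\|v_N\|)$. Moreover, $\mathbb E\|v_N\|\le2+b$.

Finally, couple $v_N$ with $y\sim p_b$ so that $\mathbb E\|v_N-y\|\le\omega$. By Lemma A.1(ii), replacing $u$ by the sampling trajectory through $y$ costs at most $\omega$ in expectation. Theorem 3.1 applies to that trajectory. ∎
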